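# On the Number of Generated Futures That a World-Action Model Needs to Match Behavior Cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

A world-action model samples a future and passes it to an inverse model, which returns an action. At the population optimum, this procedure has the same trajectory distribution as behavior cloning when a new future is sampled at every decision. We ask how many futures must be sampled for the equivalence to remain true if old samples may be stored and used again.

We determine the answer up to absolute constants. Suppose that the horizon is $T$, that the future takes at most $m$ values, and that the controller carries on average at most $s\ge3$ samples between decisions. The optimal worst-case expected number of calls to the future predictor is

$$
\Theta\Bigl(\min\Bigl\{T,\ \sqrt m+\frac ms\Bigr\}\Bigr).
$$

The upper bound reproduces the demonstrator's trajectory distribution exactly. The lower bound allows a total-variation error of $1/4$ and applies to every rule for selecting among generated futures. In particular, $O(\sqrt m)$ generated futures suffice for exact imitation at any horizon, although collecting one sample of each future would take at least $m$. The square root requires both memory and adaptive timing of the calls.

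## 1 Introduction

A world-action model acts through an imagined future. It draws $Y$ from a predictor $q_F(\cdot\mid H)$ and then draws an action from an inverse model $q_I(\cdot\mid H,Y)$. Yu [1] showed that, when both factors are exact and the demonstrator uses only the recorded history, this controller, behavior cloning, and the demonstrator have the same trajectory distribution. The argument uses a new sample of $Y$ at every decision.

Generating a future is expensive, so practical systems reuse their predictions. They generate on a slow clock [2], regenerate when a verifier objects [3], or choose from a pool of earlier candidates [4]. This leads to a question about the equivalence theorem: how many futures does it really require?

Three forms of deployment should be distinguished:

$$
\begin{array}{ll}
H_t\to\text{new future}\to A_t, & \text{regeneration},\\
H_t\to\text{keep or replace one future}\to A_t, & \text{reuse},\\
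H_t\to\text{select from stored futures}\to A_t, & \text{reuse with memory}.
\end{array}
$$

Reuse creates two difficulties. New observations change the distribution that the future ought to have. Moreover, a stored future has already influenced the history through earlier actions, so it cannot be treated as an independent sample.

**Main results.** Let the future take at most $m$ values.

1. **Exact equivalence at a horizon-free cost.** A controller can reproduce the demonstrator exactly with $O(\sqrt m)$ expected calls to the predictor. No assumption is made on the dynamics or on the smallest probability of a future.

2. **A matching lower bound.** In some two-action environment, every controller with error at most $1/4$ needs $\Omega(\min\{T,\sqrt m\})$ calls. Regeneration at every decision is therefore optimal in order exactly when $m=\Omega(T^2)$.

3. **The trade-off with memory.** With room for $s\ge3$ samples on average, the optimal number of calls is $\Theta(\min\{T,\sqrt m+m/s\})$.

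4. **Necessity of adaptive timing.** If the calls are scheduled in advance, then $\Omega(\min\{T,m\})$ calls are needed even with unlimited memory.

**Organization.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 constructs the exact controller. Section 5 gives the lower bounds and the trade-off. Section 6 concludes with limitations. The appendices contain the proofs and further remarks.

## 2 Related Work

Earlier work studies the error caused by reuse, the cost of selecting a single sample, and the frequency with which a sample must change. To our knowledge, the number of samples needed for closed-loop equivalence has not been determined.

### 2.1 World-action models and reused futures

We take the factorization, the population-level assumptions, and the trajectory metric from Yu [1], whose controller makes $T$ calls. Igl et al. [6] showed that a latent variable inferred in hindsight can produce the wrong behavior when it is sampled in advance in a stochastic environment. Li, Park, and Levine [7] analyze a related mismatch for open-loop action chunks.

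The systems in [2–4] motivate the scheduled, single-sample, and pooled controllers considered here. Liu et al. [5] instead edit an existing prediction. Editing lies outside our model, and Appendix B.3 explains the difference.

### 2.2 Sampling by selection

In rejection sampling, probabilities are known, samples are charged, and the output must be one of the samples. Block and Polyanskiy [8] study the sample complexity of this problem for a fixed proposal and target. We use the same accounting, but our target changes over time and depends on the controller's earlier selections. Representing a supply of samples by a Poisson process is a familiar device, used for example by Li and El Gamal [9].

### 2.3 Lazy sampling and posterior martingales

Maximal coupling lets one sample follow a changing distribution with few changes; see Sherman and Koren [10]. Neyman [11] proved that a $T$-step martingale of distributions on $m$ points has expected $\ell_1$ variation at most $\sqrt{2T\log m}$, and that this order is attained for $m\le 2^T$. These results control changes of the sample, and the resulting bound grows with $T$. They do not control calls, because one change can require many rejected samples.

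Our martingale estimates use an exponential supermartingale in the manner of Freedman [12] and a weak-type bound in the spirit of Burkholder [13]. We prove the versions that we need.

## 3 Framework and Scope

All observation, action, and future spaces are finite. Logarithms are natural, and all constants in asymptotic notation are absolute.

### 3.1 Demonstrations and world-action factors

Decisions are made in rounds $t=0,\dots,T-1$ at histories

$$
H_t=(O_0,A_0,\dots,A_{t-1},O_t).
$$

An environment specifies the law of $O_0$ and the law of $O_{t+1}$ given $(H_t,A_t)$. This includes partially observed environments. A demonstrator $\pi_\mu(a\mid h)$ induces a law $P$ for the trajectory $\tau=H_T$.

The future is a label $Y=\psi(\tau)$ in a set $\mathcal Y$ with $|\mathcal Y|\le m$, where $m\ge2$. The same label is predicted in all $T$ rounds. For example, the rounds may form one look-ahead window, with $Y$ its final frame. An *instance* consists of an environment, a demonstrator, and a label.

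**Assumption 3.1 (Exact factors).** Wherever the conditionals are defined,

$$
q_F(y\mid h)=P(Y=y\mid H_t=h),\qquad
q_I(a\mid h,y)=P(A_t=a\mid H_t=h,Y=y).
$$

None of our results depends on the values of the factors elsewhere.

### 3.2 Controllers and their costs

**Definition 3.2 (Selection controller).** In round $t$, a selection controller observes $H_t$ and makes an adaptively chosen number of *calls*. Each call returns an independent sample from $q_F(\cdot\mid H_t)$. The controller then *shows* the inverse model one future $\widehat Y_t$, which must be a new or stored sample. The executed action is

$$
A_t\sim q_I(\cdot\mid H_t,\widehat Y_t).
$$

The controller may use private randomness, arbitrary computation, and the numerical values of both factors.

This class includes best-of-$N$ selection, verifier-triggered regeneration, importance resampling, and rejection sampling.

Let $D$ be the total number of calls and $\widehat P$ the deployed trajectory law. The controller has *memory* $s$ if the expected number of samples carried from any one round to the next is at most $s$. Its *error* is $\operatorname{TV}(P,\widehat P)$, which equals the largest difference in expected utility over all trajectory utilities with values in $[0,1]$.

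**Definition 3.3 (Generation complexity).** Let $D^*(T,m,s,\epsilon)$ be the supremum, over instances, of the infimum of $\mathbb E D$ over selection controllers with memory $s$ and error at most $\epsilon$. We allow $s=\infty$.

## 4 Exact Equivalence with Few Generated Futures

**Theorem 4.1 (Horizon-free exact equivalence).** For every instance and every real $n>0$, there is a selection controller with $\widehat P=P$, memory $2+3n$, and

$$
\mathbb E D=O\Bigl(n+\frac mn+\log^3m\Bigr).
$$

The controller uses the two factors only at histories that actually occur, and it does not need to know $T$.

The construction has two parts. The controller holds a *pair* of futures and corrects small posterior changes by switching between them, which costs no calls. Larger changes require a particular new future, and these are supplied from a *reserve* of about $n$ samples.

### 4.1 What has to be corrected

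Write $b_t=q_F(\cdot\mid H_t)$. For $t\ge1$, define

$$
\xi_t(y)=\frac{q_I(A_{t-1}\mid H_{t-1},y)}{\pi_\mu(A_{t-1}\mid H_{t-1})}-1,
\qquad
\bar b_t=b_{t-1}(1+\xi_t),
\qquad
\omega_t=b_t-\bar b_t .
$$

Here $\pi_\mu(a\mid h)=\sum_yq_F(y\mid h)q_I(a\mid h,y)$ is determined by the factors. We set $\xi_t(y)=0$ when $b_{t-1}(y)=0$, and we read $0/0$ as $0$.

By Bayes' rule, $\bar b_t$ is the law of $Y$ given $(H_{t-1},A_{t-1})$. If $\widehat Y_{t-1}$ has law $b_{t-1}$ given $H_{t-1}$, then it has law $\bar b_t$ given $H_t$. The action updates its law automatically, but the observation does not. The controller must supply the missing change $\omega_t$.

### 4.2 Anchors, phases, and balances

We route this change through a set of futures whose probabilities have barely moved. The following quantities are functions of the history and are defined together by induction on $t$. Put

$$
\kappa=\frac1{100},\qquad
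\lambda=\frac{\log(4em^2)}{\kappa},\qquad
\phi(x)=\begin{cases}x^2,&|x|\le1,\\ 2|x|-1,&|x|>1.\end{cases}
$$

**Anchors.** Each future $y$ has an anchor $\beta_t(y)$, with $\beta_0=b_0$. It also has three sums, taken over the rounds $r\le t$ after its anchor was last set:

$$
M^1_t=\sum_r\bigl(b_r(y)-b_{r-1}(y)\bigr),\quad
M^2_t=\sum_r b_{r-1}(y)\xi_r(y),\quad
M^3_t=\sum_r w_{r-1}(y)\xi_r(y).
$$

The balance $w$ is defined below. If some $|M^i_t|>\kappa\beta_{t-1}(y)$, then $y$ is *reset*: we set $\beta_t(y)=b_t(y)$ and return the three sums to zero. Otherwise the anchor is unchanged. Let $R_t$ be the set of futures reset in round $t$. After the resets, $|b_t-\beta_t|\le\kappa\beta_t$.

**Phases.** The first phase begins in round $0$. A phase that begins in round $t_0$ has reference distribution $g=b_{t_0}$. A future $z$ is *quiet* in round $t$ if $g(z)>0$ and, for all $t_0<r\le t$,

$$
|b_r(z)-g(z)|\le\kappa g(z),\qquad
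|\xi_r(z)|\le\frac1\lambda,\qquad
\sum_{t_0<i\le r}\mathbb E_P\bigl[\phi(\xi_i(z))\mid H_{i-1}\bigr]\le\frac1{\lambda^2}.
\tag{1}
$$

The set $Q_t$ of quiet futures can only shrink within a phase. For $y\in\mathcal Y$ and $z\in Q_t$, let

$$
N_t(y,z)=\sum_{t_0<r\le t}\frac{v_{r-1}(y,z)}{\beta_{r-1}(y)}\,\xi_r(z).
$$

A new phase begins in round $t$ if $g(Q_t)<1-\kappa$, or if $|N_t(y,z)|>\kappa$ for some $y$ and some $z\in Q_t$. In that case $g$, $Q_t$, and $N_t$ are reinitialized with $t_0=t$.

**Balances.** Let $z\in Q_t$. If a phase begins in round $t$, or if $y\in R_t$, set $w_t(y)=v_t(y,z)=\beta_t(y)/8$. Otherwise set

$$
\begin{aligned}
w_t(y)&=w_{t-1}(y)\bigl(1+\xi_t(y)\bigr)+\frac{\omega_t(y)}{g(Q_t)},\\
v_t(y,z)&=v_{t-1}(y,z)\bigl(1+\xi_t(z)\bigr)-\frac{\omega_t(y)}{g(Q_t)} .
\end{aligned}
\tag{2}
$$

**Proposition 4.2 (Bounded balances).** At every history of positive probability, for all $y$ and all $z\in Q_t$, both $w_t(y)$ and $v_t(y,z)$ lie in $[0,\,0.197\,b_t(y)]$.

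See Appendix A.1 for the proof.

### 4.3 The pair controller

The controller's state is a single future $[\underline x]$ or a pair, written $[\underline y,z]$ or $[y,\underline z]$. The underlined entry is shown. In a pair, $y$ is the *owner* and $z$ is the *partner*, and $y=z$ is allowed.

The *mass* of an event is its conditional probability given $H_t$. We maintain the following masses:

$$
\{\widehat Y_t=x\}:\ b_t(x),\qquad
[\underline y,z]:\ g(z)w_t(y),\qquad
[y,\underline z]:\ g(z)v_t(y,z).
\tag{3}
$$

Here $z\in Q_t$, and pairs with other partners have mass zero.

When a phase begins, the controller discards its state and makes two calls, obtaining $x$ and $x'$. It enters $[\underline x,x']$ with probability $\beta_t(x)/(8b_t(x))$, enters $[x',\underline x]$ with probability $\beta_t(x')/(8b_t(x'))$, and otherwise enters $[\underline x]$.

To *move* mass $u$ out of a state of mass $u'$ means to make the transition with probability $u/u'$ when in that state. To *close* a pair means to drop its hidden entry. To *open* a pair means to move mass into it from the single state that shows the same future.

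Let $\nu(z)=g(z)/g(Q_t)$ on $Q_t$. A round that does not begin a phase has four steps.

1. Close all pairs with owner in $R_t$ or partner outside $Q_t$.
2. For $y\in R_t$ and $z\in Q_t$, open $[y,\underline z]$ with mass $\nu(z)\omega_t(y)^+$ and $[\underline y,z]$ with mass $\nu(z)\omega_t(y)^-$.
3. For all $y$ and all $z\in Q_t$, move mass $\nu(z)\omega_t(y)$ from $[y,\underline z]$ to $[\underline y,z]$. A negative amount moves in the opposite direction.
4. Close all pairs with owner in $R_t$. Then, for $y\in R_t$ and $z\in Q_t$, open both $[\underline y,z]$ and $[y,\underline z]$ with mass $g(z)b_t(y)/8$.

Only the openings in Steps 2 and 4 require a future that is not already in the state.

**Proposition 4.3 (Exactness).** These transitions are well defined and maintain (3). Consequently, $\widehat P=P$. In each of Steps 2 and 4:

(i) a new partner is needed only if the shown future lies in $R_t$, and obtaining it costs at most two calls in expectation;

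(ii) given the history and the state, the probability $p(y)$ that $y$ is needed as a new owner vanishes outside $R_t$ and satisfies $p(y)\le2b_t(y)$ and $\sum_yp(y)\le1/2$.

**Proposition 4.4 (Frequency of phases and resets).** Under $P$:

(i) the expected number of phases is $O(\log^3m)$;

(ii) $\mathbb E\sum_t\bigl(b_t(R_t)+\bar b_t(R_t)\bigr)=O(\log m)$;

(iii) $\mathbb E\sum_t\sum_{y\in R_t}\min\{1,m\,b_t(y)\}=O(m)$;

(iv) there is an absolute constant $C_0$ such that, if $t=0$ or $y\in R_t$, then for every $\rho>0$,

$$
P\Bigl(\sum_{r>t:\ y\in R_r}b_r(y)>\rho\ \Bigm|\ H_t\Bigr)\le\frac{C_0\,b_t(y)}{\rho}.
$$

These propositions are proved in Appendices A.2 and A.3.

### 4.4 The reserve

A reset needs $y$ with probability $O(b_t(y))$, and calling the predictor until $y$ appears costs $1/b_t(y)$ calls on average. Fetching on demand therefore costs $O(1)$ per reset, but every future may be reset many times. The reserve avoids most of this cost by deciding in advance which futures will be requested.

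Give each $y$ an independent unit-rate Poisson process on $(0,\infty)$ and a cursor $c(y)$, initially zero. Each reset of $y$ advances the cursor by $8b_t(y)$. The first half of the traversed interval is assigned to Step 2 and the second half to Step 4.

In either step, let $\theta=\sum_yp(y)$. If $\theta>0$, inspect an initial piece of length

$$
\frac{p(y)}{\theta}\log\frac1{1-\theta}\le2p(y)\le4b_t(y)
\tag{4}
$$

of the interval assigned to each $y$. If these pieces contain any points, choose one uniformly and take its future as the new owner. This selects $y$ with probability exactly $p(y)$. If they contain none, sample the remaining outcomes of the step with their conditional probabilities.

Each future also has a look-ahead $\rho(y)$, initially $nb_0(y)$. Put $K=16C_0$. At a reset of $y$, with $u=b_t(y)$, update it as follows.

- If $\rho(y)\ge8u$, subtract $8u$. Otherwise declare a *shortfall* and set $\rho(y)=Ku$.
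- If $\rho(y)$ now exceeds $n(u+1/m)$, *trim* it to that value.

The reserve holds one sample of $y$ exactly when the window $(c(y),c(y)+\rho(y)]$ contains a point.

By Proposition 4.4(iv), a future's requests outrun its initial look-ahead with probability $O(1/n)$. This is the source of the term $m/n$ in Theorem 4.1. Appendix A.4 shows how the reserve is filled and completes the proof.

## 5 Lower Bounds and the Trade-off with Memory

### 5.1 A conveyor environment

Let $k\ge1$ be an integer with $2k\le T$. In each round, the environment presents an independent uniform item $O_t\in\{1,\dots,m\}$. The actions are *pick* and *wait*. The demonstrator picks once, in a round $U$ that is uniform on $\{0,\dots,2k-1\}$ and independent of the items. The final observation displays the first item picked, and this is the future: $Y=O_U$.

A direct policy imitates this demonstrator without looking at the items. The inverse model, however, picks an item only if it is shown a future containing that item.

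**Theorem 5.1 (Cost of selection).** In the conveyor environment, every selection controller with error at most $1/4$ satisfies the following.

(i) If $k\le\sqrt m$, then $\mathbb E D\ge k/8$.

(ii) If the controller has memory $s\ge1$ and $k\le m/(8s)$, then $\mathbb E D\ge k/16$.

Appendix A.5 contains the proof.

### 5.2 The optimal number of calls

**Corollary 5.2 (Generation complexity).** For all $T\ge1$, $m\ge2$, $s\in[3,\infty]$, and $\epsilon\in[0,1/4]$,

$$
D^*(T,m,s,\epsilon)=\Theta\Bigl(\min\Bigl\{T,\ \sqrt m+\frac ms\Bigr\}\Bigr).
$$

*Proof.* Regeneration is exact, uses $T$ calls, and stores nothing. For the other upper bound, apply Theorem 4.1 with $n=\min\{\sqrt m,(s-2)/3\}$, using $(s-2)/3\ge s/9$ and $\log^3m=O(\sqrt m)$.

For the lower bound, apply the two parts of Theorem 5.1 with $k=\lfloor\min\{T/2,\sqrt m\}\rfloor$ and $k=\lfloor\min\{T/2,m/(8s)\}\rfloor$, respectively. If a floor is zero, use $D\ge1$ instead. This gives $\Omega(\min\{T,\sqrt m\})$ and $\Omega(\min\{T,m/s\})$, and the larger of the two has the stated order. ∎

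Thus exact equivalence costs only a constant factor more than error $1/4$. Up to $\sqrt m$ stored samples, the horizon-free cost is inversely proportional to memory.

### 5.3 Calls scheduled in advance

Call a controller *scheduled* if its number of calls in each round is fixed before the episode. It may still select adaptively among all its samples.

**Proposition 5.3 (Cost of a fixed schedule).** For all $T$ and $m$, there is an instance on which every scheduled controller with error at most $1/4$ has $D\ge\min\{T,m\}/4$.

Appendix A.6 contains the proof. Together with Theorem 5.1(ii), this shows that neither memory nor adaptive timing gives the square root on its own.

## 6 Conclusion

The equivalence between world-action imitation and behavior cloning does not require a new future at each decision. It can be maintained exactly, for any number of decisions, with $O(\sqrt m)$ generated futures, and no selection rule improves this order. When $m\ge T^2$, no verifier or cache can guarantee faithful imitation with $o(T)$ calls. Savings in that regime must come from the structure of the task or from operations other than selection.

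The results have the following limitations.

**Calls rather than computation.** The exact controller evaluates the probabilities of all futures and maintains tables of size $m^2$. Its constants are large. It establishes the limit of selection and is not proposed as a practical architecture.

**Expected resources.** The upper bound controls expected calls and expected memory. A rare round can contain many calls. The lower bounds also apply to hard limits on either resource.

**Exact factors.** The construction relies on the two factors being conditionals of the demonstration law. We do not analyze estimation error or demonstrators with private information.

**A common target.** The label is fixed during the $T$ rounds. If the target changes between look-ahead windows, the upper bound applies to each window separately.

## A Proofs

### A.1 Proof of Proposition 4.2

Fix $y$ and $z\in Q_t$. Let $t_1\le t$ be the last round in which $y$ was reset or a phase began. For $t_1\le r\le t$, the anchor has a constant value $u$, and after any reinitialization

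$$
|M^i_r|\le\kappa u,\qquad |N_r(y,z)|\le\kappa,\qquad g(Q_r)\ge1-\kappa .
$$

If $u=0$, both balances remain zero. Suppose that $u>0$.

Since $\omega_r(y)$ is the increment of $M^1-M^2$, its sum over any subinterval of $(t_1,t]$ has absolute value at most $4\kappa u$. The weights $1/g(Q_r)$ are positive and nondecreasing. Summation by parts therefore shows that

$$
\Sigma=\sum_{t_1<r\le t}\frac{\omega_r(y)}{g(Q_r)}
\qquad\text{satisfies}\qquad
|\Sigma|\le\frac{4\kappa u}{1-\kappa}\le5\kappa u .
$$

Summing (2) gives

$$
w_t(y)=\frac u8+M^3_t-M^3_{t_1}+\Sigma,\qquad
v_t(y,z)=\frac u8+u\bigl(N_t(y,z)-N_{t_1}(y,z)\bigr)-\Sigma .
$$

Both values are within $7\kappa u$ of $u/8$, so they lie in $[0,0.195u]$. The claim follows from $b_t(y)\ge0.99u$. ∎

### A.2 Proof of Proposition 4.3

By Proposition 4.2, the pairs in (3) that show $x$ have total mass at most

$$
w_t(x)+\mathbf 1\{x\in Q_t\}\,g(x)\sum_yv_t(y,x)
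\le\Bigl(0.197+\frac{0.197}{0.99}\Bigr)b_t(x)\le\frac25\,b_t(x).
\tag{5}
$$

When a phase begins, each of the two prescribed probabilities is at most $1/7$, and (3) follows directly from $g=b_t$.

Suppose that (3) holds in round $t-1$. Then $A_{t-1}$ has conditional law $\pi_\mu(\cdot\mid H_{t-1})$. Conditioning on this action multiplies the mass of each state showing $x$ by $1+\xi_t(x)$. Conditioning on $O_t$ changes nothing, because $O_t$ is independent of the state given $(H_{t-1},A_{t-1})$. Hence $x$ is shown with mass $\bar b_t(x)$. By (5) for round $t-1$, the single state $[\underline x]$ has mass at least $\frac35\bar b_t(x)$.

Assume that no phase begins in round $t$. For $z\in Q_t$, condition (1) and $1/\lambda\le\kappa$ give

$$
\bar b_t(z)\ge0.97g(z),\qquad|\omega_t(z)|\le0.04g(z).
$$

Also $b_t(Q_t)\ge0.99^2>0.98$. Since $\omega_t^+\le b_t$, it follows that $\sum_y\omega_t(y)^+\le0.06$.

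**Steps 1 and 2.** Consider the shown future $x$.

- If $x\notin R_t\cup Q_t$, no pair showing $x$ is opened.
- If $x\in R_t\setminus Q_t$, Step 1 has closed all pairs showing $x$. The required mass $\omega_t(x)^-\le\bar b_t(x)$ is available.
- If $x\in Q_t$, the single state has mass at least $0.58g(x)$. The required mass is at most $(0.04+0.06/0.99)g(x)$, which is smaller.

A new owner is needed only in the last case. There $p(y)\le\omega_t(y)^+/(0.99\cdot0.58)\le2\omega_t(y)^+$, which proves (ii) for Step 2.

**Step 3.** If $y\in R_t$, the mass to be moved was supplied in Step 2. If $y\notin R_t$, then by (2) the two masses after the move are $g(z)w_t(y)$ and $g(z)v_t(y,z)$. They are nonnegative by Proposition 4.2, so the move is feasible. The mass showing $x$ changes by

$$
\omega_t(x)\sum_{z\in Q_t}\nu(z)-\nu(x)\sum_y\omega_t(y)=\omega_t(x),
$$

where $\nu=0$ outside $Q_t$. It is now $b_t(x)$.

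**Step 4.** This step leaves the shown future unchanged and installs the remaining pairs in (3). By (5), it is feasible, and each single state $[\underline x]$ has mass at least $\frac35b_t(x)$ before the opening. For $x\in Q_t$,

$$
p(y)\le\frac{g(x)b_t(y)/8}{\frac35b_t(x)}\le\frac{b_t(y)}4 .
$$

This proves (3), and (ii) for Step 4.

In both opening steps, a new partner is needed only when the shown future lies in $R_t$, and the partner has law $\nu$. To obtain it, call the predictor and accept $z\in Q_t$ with probability $0.99g(z)/b_t(z)\le1$. Each call is accepted with probability $0.99g(Q_t)>1/2$. This proves (i).

The action has law $\pi_\mu(\cdot\mid H_t)$ in every round. Induction on $t$ gives $\widehat P=P$. ∎

### A.3 Proof of Proposition 4.4

All expectations in this subsection are under $P$, for which $b_t(y)$ is a nonnegative martingale. We use the maximal inequality: a nonnegative supermartingale that starts at $u$ reaches $B$ with probability at most $u/B$. The argument $y$ is omitted when it is fixed.

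The function $\phi$ is even and convex. It satisfies

$$
\phi(cx)\le c^2\phi(x)\quad(c\ge1),\qquad
\phi(x+d)\le\phi(x)+\phi'(x)d+2\phi(d).
\tag{6}
$$

For the second inequality, $\phi'$ is $2$-Lipschitz and bounded by $2$ in absolute value, so the remainder is at most $4\phi(d/2)\le2\phi(d)$. Define

$$
\gamma_t(y)=b_{t-1}\,\mathbb E\Bigl[\phi\Bigl(\frac{b_t-b_{t-1}}{b_{t-1}}\Bigr)\Bigm|H_{t-1}\Bigr].
$$

We have $b_{t-1}\xi_t=\mathbb E[b_t-b_{t-1}\mid H_{t-1},A_{t-1}]$. Hence $\mathbb E[\xi_t\mid H_{t-1}]=0$, and Jensen's inequality gives

$$
b_{t-1}\mathbb E[\phi(\xi_t)\mid H_{t-1}]\le\gamma_t .
\tag{7}
$$

**Lemma A.1.**

(a) $\mathbb E\sum_{t,y}\gamma_t(y)\le4\log m$.

(b) For every $r$ and $B>0$, $\ \mathbb E\bigl[\sum_{t>r}\gamma_t\mathbf 1\{b_{t-1}\le B\}\mid H_r\bigr]\le8B$.

(c) Given $H_r$, let $u>0$, and let $\sigma\ge r$ be a stopping time with $b_{t-1}\le2u$ for $r<t\le\sigma$. Let $d_t$ be either $b_t-b_{t-1}$ or $c_tb_{t-1}\xi_t$, where $c_t\in[0,1]$ is determined by $H_{t-1}$. Then

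$$
u\,\mathbb E\Bigl[\phi\Bigl(\frac1u\sum_{r<t\le\sigma}d_t\Bigr)\Bigm|H_r\Bigr]
\le4\,\mathbb E\Bigl[\sum_{r<t\le\sigma}\gamma_t\Bigm|H_r\Bigr].
$$

*Proof.* For $b>0$, the function $x\mapsto b\,\phi((x-b)/b)$ has second derivative $2/b$ on $(0,2b)$ and zero beyond $2b$. Suppose that $f$ is convex and $f''(x)\ge1/x$ on $(0,2b)$. Comparing second derivatives gives

$$
b\,\phi\Bigl(\frac{x-b}b\Bigr)\le4\bigl(f(x)-f(b)-f'(b)(x-b)\bigr),\qquad x\ge0 .
$$

Whenever this applies with $b=b_{t-1}$, we obtain $\gamma_t\le4\,\mathbb E[f(b_t)-f(b_{t-1})\mid H_{t-1}]$.

For (a), take $f(x)=x\log x$ and telescope, using that entropy lies in $[0,\log m]$.

For (b), take $f(x)=x\log(x/2B)-x+2B$ on $[0,2B]$ and $f=0$ beyond. The process $f(b_t)$ is a submartingale with values in $[0,2B]$, and the estimate applies whenever $b_{t-1}\le B$.

For (c), note that $u\phi(d/u)\le2b\,\phi(d/b)$ when $0<b\le2u$. This follows from convexity if $b\le u$, and from the first part of (6) otherwise. Apply the second part of (6) in each round. The linear terms have mean zero. By (7) and the definition of $\gamma_t$, the remainder in round $t$ has conditional mean at most $4\gamma_t$. ∎

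**Successive anchors.** Let $u_0,u_1,\dots$ be the values assigned to the anchor of $y$ in round $0$ and at its resets. Associate with $u_j$ the rounds after it is set, up to and including the next reset or the final round. In these rounds $b_{t-1}\le2u_j$.

If another reset occurs, then $\sum_i\phi(M^i/u_j)\ge\kappa^2$ just before the sums return to zero. Lemma A.1(c) applies to all three sums, by Proposition 4.2. Conditionally on the history at which $u_j$ is set,

$$
u_j\,P(\text{another reset occurs})\le12\kappa^{-2}\,\mathbb E\sum_{t\text{ associated with }u_j}\gamma_t .
\tag{8}
$$

Only the last anchor is not followed by a reset. Summing (8) and using Lemma A.1(b) at level $2B$ gives an absolute constant $C_1$ such that, conditionally on the history at which $u_j$ is set,

$$
\mathbb E\sum_{l\ge j}u_l\mathbf 1\{u_l\le B\}\le C_1B .
\tag{9}
$$

**Part (ii).** The last anchor is at most $2b_{T-1}(y)$. Thus (8) and Lemma A.1(a) give $\mathbb E\sum_{y}\sum_ju_j=O(\log m)$, which bounds $\mathbb E\sum_tb_t(R_t)$. Moreover,

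$$
\bar b_t\le b_{t-1}\bigl(2+\phi(\xi_t)\bigr)\le4\beta_{t-1}+b_{t-1}\phi(\xi_t).
$$

Summing over resets and using (7) and Lemma A.1(a) bounds $\mathbb E\sum_t\bar b_t(R_t)$.

**Part (iii).** By (9), the anchors of $y$ that are at most $1/m$ contribute at most $C_1$ in expectation. For $i\ge1$, the probability given $H_0$ that some anchor lies in $(2^{i-1}/m,2^i/m]$ is at most $2^{1-i}mb_0(y)$. From the first such anchor onward, (9) bounds their expected number by $2C_1$. The total for $y$ is at most $C_1+4C_1mb_0(y)$. Now sum over $y$.

**Part (iv).** Condition on $H_t$ and put $u=b_t(y)$. If $u=0$, there are no later resets. If $\rho\le u$, any $C_0\ge1$ suffices. Assume that $0<u<\rho$.

Let $V_0$ be the sum of the later anchors that are at most $u$. For $i\ge1$, let $V_i$ be the sum of those in $(2^{i-1}u,2^iu]$. The maximal inequality gives $P(V_i>0)\le2^{1-i}$. Applying (9) from the first term of $V_i$ gives $\mathbb EV_i\le2C_1u$.

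The square of a sum of nonnegative terms is at most twice the sum of each term times the tail that starts at that term. Applying (9) to each tail gives

$$
\mathbb EV_i^2\le2C_12^iu\,\mathbb EV_i\le4C_1^2\,2^iu^2 .
$$

Let $I$ be the least integer with $2^Iu\ge\rho$. By Minkowski's inequality, $\|\sum_{i\le I}V_i\|_2=O(\sqrt{u\rho})$. This partial sum therefore exceeds $\rho$ with probability $O(u/\rho)$. The remaining $V_i$ vanish unless $b_r(y)$ exceeds $\rho$ in some later round, which has probability at most $u/\rho$.

**Part (i).** Condition on the history at the start $t_0$ of a phase. In the round that ends the phase, all quantities below are taken before reinitialization.

For $|c|\le1$ and every real $\xi$,

$$
e^{\lambda c\xi}\,\mathbf 1\{|\xi|\le1/\lambda\}\le1+\lambda c\xi+\lambda^2\phi(\xi).
$$

If $|\xi|\le1/\lambda$, this follows from $e^x\le1+x+x^2$ for $|x|\le1$. Otherwise it follows from $\lambda|\xi|\le\phi(\lambda\xi)\le\lambda^2\phi(\xi)$.

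The coefficients in $N_t(y,z)$ lie in $[0,1]$ and are known one round in advance. For each sign, the process

$$
\mathbf 1\{z\in Q_t\}\exp\Bigl(\pm\lambda N_t(y,z)-\lambda^2\sum_{t_0<r\le t}\mathbb E[\phi(\xi_r(z))\mid H_{r-1}]\Bigr),
$$

stopped at the end of the phase, is therefore a nonnegative supermartingale starting at most at $1$. By (1), it exceeds $e^{\lambda\kappa-1}=4m^2$ if $z\in Q_t$ and $\pm N_t(y,z)>\kappa$. A union bound shows that the condition on $N_t$ ends the phase with probability at most $1/2$.

Next fix $z$ with $g(z)>0$. Let $\sigma$ be the first round in which $z$ ceases to be quiet, the phase ends, or the horizon is reached. By (1),

$$
\mathbf 1\{z\notin Q_\sigma\}\le
\kappa^{-2}\phi\Bigl(\frac{b_\sigma(z)-g(z)}{g(z)}\Bigr)
+\lambda^2\sum_{t_0<r\le\sigma}\Bigl(\phi(\xi_r(z))+\mathbb E[\phi(\xi_r(z))\mid H_{r-1}]\Bigr).
$$

In these rounds, $g(z)/2\le b_{r-1}(z)\le2g(z)$. Lemma A.1(c) and (7) give

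$$
g(z)P(z\notin Q_\sigma)\le8\lambda^2\,\mathbb E\sum_{t_0<r\le\sigma}\gamma_r(z).
$$

Let $G_1$ count the phases that end with $g(Q_t)<1-\kappa$. Summing over $z$ and over phases, and using Lemma A.1(a), gives $\kappa\,\mathbb EG_1\le32\lambda^2\log m$.

The total number $G\le T$ of phases satisfies $\mathbb EG\le1+\mathbb EG_1+\frac12\mathbb EG$. Hence $\mathbb EG=O(\log^3m)$. ∎

### A.4 Proof of Theorem 4.1

**Independence.** The state transitions read only the Poisson intervals traversed by the cursors. Cursor movements and look-aheads are functions of the history. The contents of the reserve affect the availability of samples but do not affect the transitions.

By induction, given the history and the states so far, the parts of the processes not yet assigned to a completed step are independent unit-rate Poisson processes. Thus (4) implements the transitions of Section 4.3. Proposition 4.3 gives $\widehat P=P$, so Proposition 4.4 applies under deployment.

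**Filling the reserve.** In round $0$, make a Poisson number of calls with mean $n$. The numbers of samples equal to the different futures $y$ are independent Poisson variables with means $nb_0(y)$. Give each sample of $y$ a uniform position in $(0,nb_0(y)]$, and generate the rest of each process privately. This produces the required processes and the initial reserve.

At a reset without a shortfall, the traversed interval and the new window lie inside the old window. Any required sample of $y$ is already stored.

At a shortfall, they form an interval of length at most $(8+K)b_t(y)$ beyond the old cursor. If that interval contains a point, call the predictor until $y$ appears. Given $H_t$, the expected cost is at most

$$
(8+K)\,b_t(y)\cdot\frac1{b_t(y)}=8+K .
$$

**Counting shortfalls.** For each $y$, mark round $0$ and every round with a shortfall or a trim. Charge each shortfall to the preceding marked round. A marked round receives at most one charge.

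Suppose that a marked round ends with anchor $u$ and look-ahead $\rho$. If $u=0$, it receives no charge. Otherwise it is charged only if the later anchors sum to more than $\rho/8$. By Proposition 4.4(iv), this has conditional probability at most $8C_0u/\rho$. That bound is at most

- $8C_0/n$ for round $0$;
- $8C_0\min\{1,mu\}/n$ for a round with a trim;
- $8C_0/K=1/2$ for a shortfall without a trim.

Let $S\le mT$ be the total number of shortfalls. Proposition 4.4(iii) gives $\mathbb ES\le O(m/n)+\frac12\mathbb ES$, and hence $\mathbb ES=O(m/n)$.

**Total cost.** The reserve costs $n+O(m/n)$ expected calls. Each phase costs two calls, for a total of $O(\log^3m)$. New partners cost at most $2\,\mathbb E\sum_t(\bar b_t(R_t)+b_t(R_t))=O(\log m)$.

**Memory.** The state contains at most two samples. Given $H_t$, the reserve carries $y$ into the next round with probability at most $\rho(y)\le n(\beta_t(y)+1/m)$. Since $\beta_t\le b_t/0.99$, these bounds sum to at most $3n$. ∎

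### A.5 Proof of Theorem 5.1

Let $F$ be the event that a pick occurs in one of the rounds $0,\dots,k-1$. Then $P(F)=1/2$, so $\widehat P(F)\ge1/4$.

Consider a round $t<k$ with no earlier pick, and let $h=1/(2k-t)<1/k$. The predictor is

$$
b_t(y)=h\,\mathbf 1\{y=O_t\}+\frac{1-h}m .
$$

Every future has positive probability, and $q_I(\text{pick}\mid H_t,y)=0$ for $y\ne O_t$. A first pick in this round therefore requires a sample equal to $O_t$.

(i) Call a sample *useful* if it is drawn in such a round $t$ and equals one of $O_t,\dots,O_{k-1}$. Conditionally on everything before the call, the sample equals $O_t$ with probability at most $1/k+1/m$. The later items are uniform and independent of the sample. It is therefore useful with probability at most $1/k+k/m\le2/k$. The event $F$ requires a useful sample, so summing over calls gives

$$
\frac14\le\frac2k\,\mathbb ED .
$$

(ii) The item $O_t$ is uniform and independent of the samples carried into round $t$. It equals one of them with probability at most $s/m$. Otherwise a first pick in round $t$ requires a call in that round to return $O_t$. Since $k\le m/(8s)\le m$,

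$$
\frac14\le\frac{ks}m+\Bigl(\frac1k+\frac1m\Bigr)\mathbb ED\le\frac18+\frac2k\,\mathbb ED . \qquad∎
$$

### A.6 Proof of Proposition 5.3

The environment chooses a uniform round $U\in\{0,\dots,T-1\}$ and presents an independent uniform cue $O_U\in\{1,\dots,m\}$ in that round. The demonstrator copies the cue with probability $3/4$ and otherwise chooses a uniform element. Observations and actions in the other rounds are blank. The final observation displays $Y=A_U$.

In round $U$, every future has positive probability, and the inverse model returns the shown future. Since $P(A_U=O_U)\ge3/4$, the controller must show the cue with probability at least $1/2$.

The schedule contains a call in round $U$ with probability at most $D/T$. The cue equals an earlier sample with probability at most $D/m$. Hence $D/T+D/m\ge1/2$, which gives the claim. ∎

## B Additional Technical Remarks

### B.1 Futures that the inverse model does not distinguish

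Suppose that $q_I(\cdot\mid h,y)$ depends on $y$ only through a code $f(y)$, for all $h$ and $y$. A sample of $Y$ then serves as a sample of $f(Y)$, and the induced factors for $f(Y)$ are exact. Theorem 4.1 applies with $m$ equal to the number of codes, however large $\mathcal Y$ is.

### B.2 Infinite horizons

Let $Y$ be a finite-valued function of an infinite trajectory. The proof of Theorem 4.1 uses only that the factors are the conditionals of a common law, so it applies to every finite prefix. Because the controller does not depend on $T$, monotone convergence gives $O(\sqrt m)$ expected calls over the entire run. Almost surely, the controller eventually stops generating futures, and its trajectory law remains exact.

### B.3 Editing a future

In the conveyor environment, $\bar b_t$ is uniform until the pick, and $\sum_t\mathbb E\operatorname{TV}(b_t,\bar b_t)\le1$. A controller that could construct any future at will could use maximal coupling and imitate exactly while changing its future at most once on average. Theorem 5.1 thus measures the difficulty of obtaining the right future from the predictor. It does not apply to guided generation or editing.
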